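\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\DontPrintSemicolon
\SetArgSty{textnormal}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\op}[1]{{\normalfont\textsc{#1}}}
\newcommand{\rank}{\mathtt{rank}}
\newcommand{\tp}{\mathtt{top}}
\newcommand{\epoch}{\mathtt{epoch}}
\newcommand{\timer}{\mathtt{timer}}
\newcommand{\credit}{\mathtt{credit}}
\newcommand{\prefix}{\mathtt{prefix}}
\newcommand{\sinit}{s_{\mathrm{init}}}

\title{Near-Optimal Roll Call with a Polynomial Number of States in Uniform Population Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ agents of a population protocol hold ranks between $1$ and $n$. The collision detector of Araya and Sudo lets them become certain that two ranks coincide, but never that all ranks differ. We ask how fast the agents can certify that every rank $1,\dots,n$ is taken, which for $n$ agents means that there is no collision. We call this task roll call. There is no initial leader, the announcement must be reliable even if the population is larger than $n$, and time is measured on the collision-free input.

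With polynomially many states, the answer is $\tilde\Theta(\sqrt n)$ parallel time. We show that there is a uniform protocol that never errs and finishes in $O(\sqrt n\log^7 n)$ parallel time with high probability. Conversely, agents with $s$ bits can certify only $O(s^{5/2}T\sqrt n)$ ranks in parallel time $T\ge1$, even if false announcements are allowed with probability $1/2$. Thus polynomially many states force $\Omega(\sqrt n/\log^{5/2}n)$ time, and polylogarithmic time forces $2^{n^{1/5-o(1)}}$ states.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{population protocol} \cite{AAD06} is run by anonymous state machines called \emph{agents}. In every step, a random pair of agents meets and both may change state. \emph{Parallel time} is the number of steps per agent. All running times in this section are parallel times.

In the \emph{collision detection problem}, each of $n$ agents has a read-only rank in $\{1,\dots,n\}$, and the agents must find out whether some rank occurs twice. The problem arose in the work of Burman et~al.~\cite{BCC21} on self-stabilizing leader election. Araya and Sudo \cite{AS24} solved it in $O(\sqrt n\log^{3/2}n)$ time with polynomially many states, both with high probability. Their protocol is \emph{uniform}: its rules do not depend on the population size.

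The two answers of that protocol have different standing. A raised flag proves that a collision exists. The answer ``no collision'' is only the initial output, and no agent ever learns that it is final. The detectors developed for self-stabilizing ranking \cite{ABF25,AHST26,KSOI26} also work by raising alarms. Yet an agent that is about to use its rank as a unique name, in an action that cannot be undone, needs the opposite guarantee. Since $n$ agents are collision-free exactly when all $n$ ranks are taken, we ask the following question (see Section~\ref{sec:problem} for the formal version).
\begin{quote}
How long does it take until an agent can announce, irrevocably, that each of the ranks $1,\dots,n$ is taken?
\end{quote}

We borrow the name \emph{roll call} from Burman et~al.~\cite{BCC21}, whose agents collect the entire list of names in $O(\log n)$ time using exponentially many states. One can save memory by scanning the ranks with a $\rho$-bit bitmap, as Austin et~al.~\cite{AHST26} do for temporary names. This takes $O((n/\rho)\log n)$ time, which is linear when the number of states is polynomial.

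The lower bounds that we know of do not apply here. Polynomial time bounds have been proved for protocols with very few states \cite{DS18,AAE17} and for silent self-stabilizing protocols \cite{BCC21}. Doty and Eftekhari \cite{DE19}, building on \cite{Dot14}, showed that a uniform protocol cannot delay a termination signal if every initial state is held by a constant fraction of the agents. A population with distinct ranks lies at the other extreme.

\subsection*{Our Contribution}
We determine the time complexity of roll call for uniform protocols with polynomially many states, up to polylogarithmic factors.

First, we give a uniform protocol in which each agent maintains a number $\prefix$ such that the ranks $1,\dots,\prefix$ are taken, in every execution. On the collision-free input, all agents reach $\prefix\ge K$ in $O(\log^3n+K\log^7n/\sqrt n)$ time with high probability (Theorem~\ref{thm:upper}). Agents that know $n$ can therefore solve collision detection with termination and without error in $O(\sqrt n\log^7n)$ time (Corollary~\ref{cor:terminate}). The main ingredient is a procedure that rebalances $\tilde\Theta(\sqrt n)$ nearly equal groups of agents in polylogarithmic time. During this procedure, a typical agent never meets another member of its group. The protocol contains fixed permutations whose existence we prove by the probabilistic method; we do not construct them efficiently.

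Second, we show that agents with $s$ bits can certify only $O(s^{5/2}T\sqrt n)$ ranks in time $T\ge 1$, even with error probability $1/2$ (Theorem~\ref{thm:lower}). Hence, with polynomially many states, certifying the first $K$ ranks takes $\tilde\Theta(K/\sqrt n)$ time for every $K\ge\sqrt n\log^3 n$. For $K=n$, the lower bound remains polynomial with as many as $2^{n^{1/5-\varepsilon}}$ states.

The lower bound allows the rules to depend on the rank range $n$ in any way. However, it requires that there is no initial leader and that the announcement stays reliable in larger populations. It does not concern revocable outputs. We leave open whether it extends to protocols that rely on there being exactly $n$ agents.

\subsection*{Organization of This Paper}
Section~\ref{sec:prelim} defines the model and the problem, and Section~\ref{sec:tools} collects probabilistic tools. Section~\ref{sec:upper} presents and analyzes the protocol. Section~\ref{sec:lower} proves the lower bound. From now on, we count steps instead of parallel time.

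\section{Preliminaries}
\label{sec:prelim}
We write $[x,y]$ for the set of integers from $x$ to $y$, $\log$ for the binary logarithm, and $\ln$ for the natural logarithm. The notation $\tilde\Theta$ suppresses polylogarithmic factors in $n$.

\subsection{Model}
We use the model of \cite{AS24}. Every agent has a state and a read-only positive integer $\rank$. We call the pair of the two its \emph{label}. All agents start in the same state $\sinit$. A \emph{configuration} assigns a label to each agent.

In step $t=0,1,\dots$, an ordered pair $(a,b)$ of distinct agents is drawn uniformly and independently. The \emph{initiator} $a$ and the \emph{responder} $b$ receive new states, given by a fixed function of their two labels. This turns configuration $C_t$ into $C_{t+1}$. A configuration is \emph{reachable} from $C_0$ if some finite sequence of interactions produces it.

A rank is \emph{taken} if some agent has it, and \emph{vacant} otherwise. An initial configuration is \emph{$n$-admissible} if it has at least $n$ agents and all ranks lie in $[1,n]$. The \emph{collision-free input} consists of exactly $n$ agents with ranks $1,\dots,n$.

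\subsection{With High Probability}
A statement holds \emph{with high probability} (w.h.p.) if, for every fixed $\eta>0$, the constants in the protocol and in the statement can be chosen so that it fails with probability $O(n^{-\eta})$. We take union bounds over polynomially many such statements without comment.

\subsection{Roll Call Problem}
\label{sec:problem}
\begin{definition}
\label{def:rollcall}
Let $1\le K\le n$. A \emph{$(K,n)$-roll-call protocol} is a protocol together with a set of \emph{announcing} labels that has the following property. From every $n$-admissible configuration in which some rank of $[1,K]$ is vacant, the probability that an announcing label ever appears is at most $1/2$. The protocol is \emph{error-free} if this probability is always $0$.
\end{definition}

We ask how soon announcing labels appear on the collision-free input. The main case is $K=n$.

\subsection{Uniform Protocols}
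A \emph{uniform} protocol has one transition function for all $n$, so its state set may be infinite. We say that a protocol uses $s$ \emph{bits} on an input if its execution stays inside a fixed set $\Lambda$ of at most $2^s$ labels. This may hold always or only w.h.p. Polynomially many states correspond to $s=O(\log n)$.

\section{Tools}
\label{sec:tools}
We use the Chernoff and Hoeffding bounds, which also hold for sampling without replacement \cite{Hoe63}, and the bounded differences inequality \cite{McD89}.

\subsection{One-way Epidemic}
\begin{lemma}[\cite{AAE08}]
\label{lem:epidemic}
Suppose that at least one of $n$ agents is informed, and that a responder becomes informed whenever the initiator is. Then all agents are informed within $O(n\log n)$ steps w.h.p.
\end{lemma}

When several values spread at once, we also need their final proportions. The \emph{share} of a value is the fraction of all agents that hold it.

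\begin{lemma}
\label{lem:urn}
Suppose that $f$ of $n$ agents hold a value, and that each value $z$ present has $f_z\ge\varphi\ge\ln^2n$ holders. Let the other agents obtain values one at a time, each copying a uniformly random current holder. Then w.h.p.\ every $z$ ends with share $(f_z/f)\exp\bigl(O(\sqrt{(\ln n)/\varphi})\bigr)$.
\end{lemma}
\begin{proof}
This is a P\'olya urn. Let $n_j\ge1$ be the final number of agents whose value descends from the $j$-th initial holder. A given vector $(n_1,\dots,n_f)$ with sum $n$ arises from $(n-f)!/\prod_j(n_j-1)!$ sequences of draws, each of probability $\prod_j(n_j-1)!\cdot(f-1)!/(n-1)!$. So all such vectors are equally likely.

The case $f_z=f$ is trivial. Otherwise, the final count of $z$ is distributed as the $f_z$-th smallest element of a uniformly random $(f-1)$-subset of $[1,n-1]$. For $k<n$, this element is at most $k$ exactly when the subset has at least $f_z$ elements in $[1,k]$. The number of its elements in $[1,k]$ is hypergeometric with mean $kf/n+O(1)$. Apply the Chernoff bound for $k=\lfloor(1\pm\varepsilon)nf_z/f\rfloor$, where $\varepsilon$ is a large constant times $\sqrt{(\ln n)/\varphi}$. If the larger $k$ is at least $n$, the upper estimate is trivial.
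\end{proof}

\subsection{Counting Unlikely Steps}
\begin{lemma}
\label{lem:tail}
Let $E_t$ be an event determined by steps $0,\dots,t$, and let $p_t$ be its probability conditioned on the steps before $t$. If $\sum_tp_t\le\mu$ always holds, then for $k\ge\mu>0$, at least $k$ of the events occur with probability at most $(e\mu/k)^k$.
\end{lemma}
\begin{proof}
Let $q=k/\mu$, and let $N_t$ count the events that occur before step $t$. The process $q^{N_t}\exp(-(q-1)\sum_{t'<t}p_{t'})$ is a supermartingale that starts at $1$. Markov's inequality bounds the probability by $e^{(q-1)\mu}q^{-k}\le(e\mu/k)^k$.
\end{proof}

\section{Roll Call}
\label{sec:upper}
This section presents the protocol \op{RollCall}. As in \cite{AS24}, we process the ranks in segments of about $\sqrt n$ ranks, and begin each segment by copying its ranks to many agents. The agents then pass around intervals of ranks that are known to be taken. Holders of adjacent intervals create their union when they meet, and the unions spread by epidemic. After logarithmically many rounds, one interval covers the segment.

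The difficulty is that the share of a union is proportional to the \emph{product} of the shares of its halves. Random fluctuations therefore compound, and the segment is lost if a single interval dies out. We rebalance the shares after every round to prevent this.

Let $J=2^H$ be the largest power of two not exceeding $\sqrt n/\ln^4n$, and let $\theta=\sqrt{(\ln n)/n}$. Then
\begin{equation}
\label{eq:Jtheta}
J\theta\le\ln^{-7/2}n.
\end{equation}

\subsection{Epochs and Operations}
Table~\ref{tab:variables} lists the variables, and Algorithm~\ref{al:main} gives the transition function. Each agent uses $\tp$, the largest rank it has heard of, in place of $n$ in all definitions.

\begin{table}[t]
\centering
\caption{Variables of \op{RollCall}}
\label{tab:variables}
\begin{tabular}{lll}
\hline
Variable & Initial value & Content\\
\hline
$\tp$ & own rank & largest rank heard of\\
$\epoch$, $\timer$ & $0$ & clock\\
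$X$ & $\bot$ & an interval of ranks\\
$Y$ & $\bot$ & a binary word\\
$Z$ & $\bot$ & the next value of $X$ or $Y$\\
$\credit$ & $0$ & number of remaining doublings\\
$\prefix$ & $0$ & output\\
\hline
\end{tabular}
\end{table}

\begin{algorithm}[t]
\caption{\op{RollCall} with initiator $a$ and responder $b$. Here $D=\lceil c\ln(b.\tp+1)\rceil$ for a large constant $c$.}
\label{al:main}
\eIf{$(a.\tp,a.\epoch)>(b.\tp,b.\epoch)$ lexicographically}{
 $(b.\tp,b.\epoch,b.\timer)\gets(a.\tp,a.\epoch,0)$\;
 $b$ performs the entry action of its epoch\;
}{
 $b.\timer\gets\min(b.\timer+1,D)$\;
 apply the rule of $b$'s epoch\;
 \If{$b.\timer=D$ and $b$'s epoch is not the last}{
  $(b.\epoch,b.\timer)\gets(b.\epoch+1,0)$\;
  $b$ performs the entry action of its epoch\;
 }
}
\lIf{$b.X=[r,r']$ and $r\le b.\prefix+1$}{$b.\prefix\gets\max(b.\prefix,r')$}
\lIf{$b.\prefix+1\in\{a.\rank,b.\rank\}$}{$b.\prefix\gets b.\prefix+1$}
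\end{algorithm}

For each $n$, the agents work through a fixed list $\Pi_n$ of \emph{operations}, which is empty when $n$ is below a sufficiently large constant. Epoch $0$ is idle. The $j$-th operation occupies epochs $3j-2$, $3j-1$, and $3j$, with the following entry actions and rules.
\begin{enumerate}
\item \emph{Create.} This epoch has one of two forms.
\begin{itemize}
\item In $\op{Seed}(S)$, where $S$ is a segment of $J$ consecutive ranks, an entering agent with rank $r\in S$ sets $Z\gets[r,r]$ and $\credit\gets g$, where $g=\lfloor\log(n/(2J))\rfloor$. Any other entering agent sets $Z\gets\bot$ and $\credit\gets0$. The rule is the proliferation rule of \cite{AS24}. If $a$ and $b$ agree on $(\tp,\epoch)$, $a.\credit>0$, and $b.Z=\bot$, then $b$ copies $a.Z$ and both credits become $a.\credit-1$.
\item In a \emph{probe operation}, an entering agent sets $Z\gets\bot$. The rule acts only when $b.\timer=1$, that is, once per agent. It tests the condition in Table~\ref{tab:ops} and, if the condition holds, writes the result to $b.Z$.
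\end{itemize}
\item \emph{Spread.} There is no entry action. The rule sets $b.Z\gets a.Z$ if $b.Z=\bot$.
\item \emph{Commit.} An entering agent copies $Z$ to $X$ if $Z$ is an interval, and to $Y$ if $Z$ is a word. There is no rule.
\end{enumerate}

The \emph{blocks of level $h$} are the $2^h$ intervals of equal length that partition the current segment. In Table~\ref{tab:ops}, $\tau$ is a bijection from the blocks of some level $h$ to $\{0,1\}^h$, and $\bar\imath=1-i$ for a bit $i$. A condition with an undefined term is false.

\begin{table}[t]
\centering
\caption{Probe operations}
\label{tab:ops}
\begin{tabular}{lll}
\hline
Operation & Condition & Result\\
\hline
$\op{Merge}(h)$ & $b.X$, $a.X$ are the left and right halves of a level-$h$ block & $b.X\cup a.X$\\
\op{Clear} & always true & empty word\\
\op{Square} & $b.Y=a.Y=u$ for a word $u$ & $u$\\
$\op{Extend}(\tau)$ & $b.Y=u$, and $\tau(a.X)$ begins with $u\bar\imath$ & $ui$\\
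$\op{Filter}(\tau)$ & $\tau(b.X)=a.Y$ & $b.X$\\
\hline
\end{tabular}
\end{table}

The lemmas of this section concern the collision-free input with $n$ sufficiently large. Let $t_k$ be the first time at which an agent has $(\tp,\epoch)=(n,k)$, so $t_0=0$. Epoch $k$ is \emph{finished} when all agents have this pair of values and, in addition,
\begin{itemize}
\item in the create epoch of \op{Seed}, all credits are $0$;
\item in the create epoch of a probe operation, all agents have made their test;
\item in a spread epoch, no agent has $Z=\bot$.
\end{itemize}
The rule of a finished epoch has no further effect.

\begin{lemma}
\label{lem:epochs}
Suppose that each epoch before $k$ was finished before its successor began. If $k$ is a spread epoch, suppose also that some agent has $Z\ne\bot$ at time $t_k$. Then w.h.p.\ epoch $k$ is finished within $O(n\log n)$ steps of $t_k$. Unless it is the last epoch, w.h.p.\ this happens before $t_{k+1}$, and $t_{k+1}-t_k=O(n\log n)$.
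\end{lemma}
\begin{proof}
Define the \emph{frozen run} as the continuation from time $t_k$, under the same schedule, in which no agent may advance beyond $(n,k)$. It agrees with the real execution before $t_{k+1}$. We first show that the frozen run finishes the epoch within $c'n\ln n$ steps w.h.p., where $c'$ does not depend on $c$.

By Lemma~\ref{lem:epidemic}, all agents enter the epoch in $O(n\log n)$ steps. Within $O(n\log n)$ further steps, every agent is a responder, which finishes a probe. A second application of Lemma~\ref{lem:epidemic} finishes a spread epoch.

For \op{Seed}, start when all agents have entered. For each $r\in S$, the sum of $2^{\credit}$ over the holders of $[r,r]$ stays equal to $2^g$. As $J2^g\le n/2$, at least $n/2$ agents have $Z=\bot$. A holder with positive credit therefore doubles with probability at least $1/(2n)$ in each step. Fix a holder, and prescribe for each of its remaining doublings which of the two copies to follow. There are at most $n/2$ such paths, and each needs at most $\log n$ doublings. By the Chernoff bound, all of them end within $O(n\log n)$ steps w.h.p.

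Finally, the Chernoff bound shows that w.h.p.\ no agent is a responder $D$ times in the $Dn/2$ steps after $t_k$, while the first agent of epoch $k$ is a responder $D$ times within $2Dn$ steps. Hence $Dn/2<t_{k+1}-t_k\le2Dn$. It suffices to take $c$ large enough.
\end{proof}

In a probe operation, a result $z$ is produced exactly when the responder lies in some set $B_z$ and the initiator lies in some set $B'_z$. Both sets are determined by the values of $X$ and $Y$ before the operation. Let $p_z=|B_z||B'_z|/n^2$.

\begin{lemma}
\label{lem:probe}
Suppose that all epochs before an operation were finished before their successors began. Then w.h.p.\ so are its three epochs, and the following statements hold.
\begin{enumerate}
\item[(a)] After $\op{Seed}(S)$, each $[r,r]$ with $r\in S$ has share $J^{-1}\exp(O(J\theta))$ in $X$, and no other value occurs in $X$.
\item[(b)] Suppose that a probe operation has some nonzero $p_z$, and that all nonzero $p_z$ are at least $p\ge(\ln^3n)/n$. Afterwards, every agent holds a result, and each result $z$ has share $\gamma p_z\exp(O(\theta/\sqrt p))$, where $\gamma$ does not depend on $z$.
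\end{enumerate}
For a probe operation, all conclusions assume the hypothesis of (b).
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:epochs}, we may analyze the frozen run of each epoch in turn.

The create epoch of \op{Seed} leaves exactly $2^g\ge n/(4J)$ holders of each $[r,r]$. In the create epoch of a probe, $X$ and $Y$ do not change. Reveal the responder of each step first. This determines whether the step is that agent's test, and the initiator is still uniform among the other agents. We may thus draw the test partners of all agents independently in advance. The number $f_z$ of agents that obtain $z$ is then a sum of independent indicators with mean
\[
\frac{|B_z||B'_z|-|B_z\cap B'_z|}{n-1}=np_z\Bigl(1+O\Bigl(\frac1{np}\Bigr)\Bigr),
\]
where we used $|B'_z|\ge np$ for $p_z>0$. The Chernoff bound gives $f_z=np_z\exp(O(\theta/\sqrt p))$.

In the spread epoch, a value is copied exactly when the responder is already in the epoch and has $Z=\bot$, and the initiator is a holder. The epoch of the initiator is irrelevant. Given that a copy occurs, its source is therefore uniform among all holders. Lemma~\ref{lem:urn} now gives both claims.
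\end{proof}

\subsection{Balancing the Shares}
The \emph{imbalance} of a vector of positive numbers is the natural logarithm of the ratio of its largest entry to its smallest. For a bijection $\tau$ on the blocks of level $h$, let $\op{Balance}(\tau)$ be the following sequence of $2h+2$ operations:
\[
\op{Clear};\qquad h\text{ times }\bigl(\op{Square};\ \op{Extend}(\tau)\bigr);\qquad\op{Filter}(\tau).
\]

The map $\tau$ places the blocks at the leaves of a binary tree. Going down the tree, the procedure builds in $Y$ a distribution nearly proportional to the \emph{reciprocals} of the shares in $X$. It uses the fact that $1/x\approx4x'/(x+x')^2$ when $x$ and $x'$ are close. \op{Filter} then multiplies the two distributions. Obtaining many reciprocals through multiplications is reminiscent of Montgomery's simultaneous inversion \cite{Mon87}.

Each level doubles all earlier errors, but the errors made near the root are correspondingly small. The groups there are large, so sampling is accurate. Moreover, a random $\tau$ makes sibling subtrees almost equally heavy.

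\begin{lemma}
\label{lem:balance}
Let $0\le h\le H$. Suppose that every agent holds a level-$h$ block in $X$, and that the shares of the $2^h$ blocks are positive with imbalance $\sigma\le\ln^{-2}n$. Let $\tau$ be uniformly random and independent of the execution so far. If all earlier epochs were finished in time, then w.h.p.\ so are those of $\op{Balance}(\tau)$, and the imbalance afterwards is
\[
O(\sigma^2\ln^2n+J\theta\ln n).
\]
\end{lemma}
\begin{proof}
For a word $u$ of length at most $h$, let $x_u$ be the fraction of agents for which $\tau(X)$ begins with $u$. These numbers do not change before \op{Filter}, and $x_u$ is within a factor $e^\sigma$ of $2^{-|u|}$.

Let $|u|=d<h$. Each $x_{ui}$ is a sum of $2^{h-d-1}$ block shares sampled without replacement. The block shares have mean $2^{-h}$ and lie in a range of length $O(\sigma2^{-h})$. By Hoeffding's bound, w.h.p.\
\[
|x_{ui}-2^{-d-1}|=O\bigl(\sigma2^{-h}\sqrt{2^{h-d}\ln n}\bigr)
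\]
for all $u$ and $i$. Fix such a $\tau$. Then $\delta_u=(x_{u0}-x_{u1})/x_u$ satisfies
\begin{equation}
\label{eq:delta}
\delta_u^2=O(2^{d-h}\sigma^2\ln n)=o(1).
\end{equation}

After $d$ repetitions of \op{Square} and \op{Extend}, all values of $Y$ are words of length $d$. Let $y_u$ be the share of $u$ at that moment, and let $\omega_d$ be the imbalance of the vector $(x_uy_u)_{|u|=d}$. We have $\omega_0=0$.

Suppose that $d<h$ and $\omega_d\le1$. Then every $y_u$ is $\Theta(2^{-d})$, with absolute constants. \op{Square} has $p_u=y_u^2=\Theta(4^{-d})$. By Lemma~\ref{lem:probe}, it produces shares proportional to $y_u^2\exp(O(2^d\theta))$, which are again $\Theta(2^{-d})$. Hence \op{Extend} also has $p_{ui}=\Theta(4^{-d})$, and it produces
\[
y_{ui}=\gamma\,y_u^2\,x_{u\bar\imath}\exp(O(2^d\theta))
\]
for a common factor $\gamma$. Since $x_{u0}x_{u1}=x_u^2(1-\delta_u^2)/4$, we obtain
\begin{equation}
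\label{eq:key}
x_{ui}y_{ui}=\frac\gamma4\,(x_uy_u)^2\,(1-\delta_u^2)\exp(O(2^d\theta)).
\end{equation}
Put $E=\sigma^2\ln n+J\theta$. By \eqref{eq:delta}, \eqref{eq:key}, and $2^d\theta\le2^{d-h}J\theta$, there is a constant $c_1$ such that
\[
\omega_{d+1}\le2\omega_d+c_12^{d-h}E.
\]
Induction gives $\omega_d\le c_1d\,2^{d-h}E$ for all $d\le h$. The hypothesis $\omega_d\le1$ is maintained because $hE=o(1)$ by \eqref{eq:Jtheta}.

In \op{Filter}, the block $z=\tau^{-1}(u)$ has $p_z=x_uy_u=\Theta(4^{-h})$. The final imbalance is therefore at most $\omega_h+O(2^h\theta)=O(E\ln n)$.
\end{proof}

\subsection{The Complete Protocol}
The list $\Pi_n$ handles the segments $[1,J],[J+1,2J],\dots$ contained in $[1,n]$ in increasing order, followed by $[n-J+1,n]$. For each segment $S$, it contains
\[
\op{Seed}(S);\qquad\text{for }h=H-1,H-2,\dots,0:\quad\op{Merge}(h);\ \op{Balance}(\tau_{S,h}).
\]
The bijections $\tau_{S,h}$ belong to the transition function and occupy no memory.

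\begin{theorem}
\label{thm:upper}
The bijections can be fixed so that the uniform protocol \op{RollCall} has the following properties.
\begin{enumerate}
\item[(i)] In every execution, all ranks in $[1,v.\prefix]$ are taken, for every agent $v$. With probability $1$, each $v.\prefix$ eventually equals the smallest vacant rank minus one.
\item[(ii)] If all ranks are at most $n$, the protocol always uses $O(\log n)$ bits.
\item[(iii)] On the collision-free input, w.h.p., for every $K\le n$, all agents have $\prefix\ge K$ within $O(n\log^3n+K\sqrt n\log^7n)$ steps.
\end{enumerate}
In particular, announcing when $\prefix\ge K$ gives an error-free $(K,n)$-roll-call protocol.
\end{theorem}
\begin{proof}
An interval enters $X$ or $Z$ only as an agent's own rank, as a copy of a stored interval, or as the union of two stored intervals. So every stored interval consists of taken ranks, whatever the clock does. The last two lines of Algorithm~\ref{al:main} thus preserve the first claim of (i). The last line gives the second claim, since every ordered pair interacts infinitely often with probability $1$. Claim (ii) holds because each variable has polynomially many possible values.

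For (iii), first choose the bijections in $\Pi_n$ independently and uniformly. Let $\sigma_0=\ln^{-9/4}n$, and apply Lemmas~\ref{lem:epochs}--\ref{lem:balance} to the operations in order. By Lemma~\ref{lem:probe}(a) and \eqref{eq:Jtheta}, the level-$H$ blocks have imbalance at most $\sigma_0/3$ after \op{Seed}.

Suppose that the blocks of level $h+1$ have imbalance at most $\sigma_0/3$. In $\op{Merge}(h)$, each $p_z$ is a product of two shares and is $\Theta(4^{-h})$. The level-$h$ blocks therefore have imbalance at most $2\sigma_0/3+O(J\theta)\le\sigma_0$. The bijection $\tau_{S,h}$ has not been used yet, so Lemma~\ref{lem:balance} applies. It reduces the imbalance to
\[
O(\sigma_0^2\ln^2n+J\theta\ln n)=O(\ln^{-5/2}n)\le\sigma_0/3.
\]
By induction, every agent holds $X=S$ after $\op{Merge}(0)$. The earlier segments cover all smaller ranks, so every $\prefix$ reaches $\max S$.

A segment takes $O(\log^2n)$ epochs of $O(n\log n)$ steps each, and the first $\lceil K/J\rceil$ segments cover $[1,K]$. This gives the stated time bound. The failure probability is $O(n^{-\eta})$ on average over the bijections. The collision-free input is unique up to renaming the agents, so for each $n$ we can fix one choice that does at least as well as the average.
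\end{proof}

\begin{corollary}
\label{cor:terminate}
Suppose that $n$ agents know $n$ and have ranks in $[1,n]$. There is a protocol in which, with probability $1$, every agent irrevocably decides whether a collision exists, and no decision is ever wrong. W.h.p., it uses polynomially many states and all agents decide within $O(n^{3/2}\log^7n)$ steps.
\end{corollary}
\begin{proof}
Run \op{RollCall} alongside the protocol of \cite[Theorem~1 and Remark~1]{AS24}. That protocol uses polynomially many states w.h.p.\ and raises no flag if the ranks are distinct. If they are not, all agents raise the flag with probability $1$, and within $O(n^{3/2}\log^{3/2}n)$ steps w.h.p. An agent decides ``collision'' when its flag is first raised, and ``no collision'' when $\prefix=n$.
\end{proof}

\section{Lower Bound}
\label{sec:lower}
Fix $n\ge3$ and an arbitrary protocol, which may depend on $n$. We attach to each label the set of ranks whose presence it proves. We then show that these sets grow slowly when only $2^s$ of them are available.

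\subsection{What a Label Proves}
The \emph{kernel} $\kappa(\lambda)$ of a label $\lambda$ is the set of all $r\in[1,n]$ such that $\lambda$ occurs in no configuration reachable from an $n$-admissible configuration in which $r$ is vacant. It depends only on the label, not on the execution in which the label appears.

\begin{lemma}
\label{lem:kernel}
The label $(\sinit,r)$ with $r\in[1,n]$ has its kernel inside $\{r\}$. If an interaction between labels $\lambda_1$ and $\lambda_2$ produces $\lambda$, then $\kappa(\lambda)\subseteq\kappa(\lambda_1)\cup\kappa(\lambda_2)$.
\end{lemma}
\begin{proof}
For the first claim, consider $n$ agents that all have rank $r$. For the second, let $r\in[1,n]$ lie in neither $\kappa(\lambda_1)$ nor $\kappa(\lambda_2)$. Each of the two labels can be produced from an $n$-admissible configuration without rank $r$. The disjoint union of these configurations is $n$-admissible and also lacks $r$. Produce $\lambda_1$ in one part and $\lambda_2$ in the other, and let the two agents interact.
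\end{proof}

The next lemma shows that allowing errors does not help. Its proof is the density argument of \cite{Dot14,DE19}.

\begin{lemma}
\label{lem:announce}
Every announcing label $\lambda$ of a $(K,n)$-roll-call protocol satisfies $[1,K]\subseteq\kappa(\lambda)$.
\end{lemma}
\begin{proof}
Suppose that $r\in[1,K]\setminus\kappa(\lambda)$. Then $\lambda$ arises through finitely many interactions from initial labels with ranks in $[1,n]\setminus\{r\}$. Consider $N$ agents divided equally among these $n-1$ ranks, and let $N\to\infty$ with $n$ fixed. Call a label \emph{abundant} if for every $\alpha>0$ there is $\beta>0$ such that, with probability $1-o(1)$, at least $\beta N$ agents have this label after $\lfloor\alpha N\rfloor$ steps.

An agent avoids the first $\lfloor\alpha N\rfloor$ steps with probability $e^{-2\alpha}+o(1)$. By the bounded differences inequality, the initial labels are abundant.

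Now let $\lambda_1$ and $\lambda_2$ be abundant. Condition on a configuration after $\lfloor\alpha N/2\rfloor$ steps in which both have at least $\beta N$ holders. Among the remaining steps up to $\lfloor\alpha N\rfloor$, count those whose initiator and responder are such holders of $\lambda_1$ and $\lambda_2$, respectively, and take part in no other of these steps. The count has mean at least $(1-o(1))\beta^2e^{-2\alpha}\alpha N/2$. Changing one step changes it by at most $3$, so it is $\Omega(N)$ with probability $1-o(1)$. Hence both labels produced by this interaction are abundant.

By induction, $\lambda$ is abundant. For large $N$, it appears with probability greater than $1/2$ although $r$ is vacant. This contradicts Definition~\ref{def:rollcall}.
\end{proof}

\subsection{Kernels Grow Slowly}
Fix positive integers $s$ and $T$ and a set $\Lambda$ of at most $2^s$ labels. We study steps $0,\dots,nT-1$ on the collision-free input. Put
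\[
L=\frac{\sqrt n}{128\,s^{3/2}},\qquad m=\bigl\lceil128\,T\sqrt{n/s}\,\bigr\rceil,
\]
and assume until Theorem~\ref{thm:lower} that $L\ge1$.

The analysis \emph{retires} ranks that become widely known, and ranks that accumulate in one agent. There is little room for the first kind. The second kind requires many meetings between the few agents that know particular ranks, and such meetings are unlikely.

Let $R_t$ be the set of ranks retired before step $t$, with $R_0=\emptyset$. Define
\[
A_t(v)=\kappa(C_t(v))\setminus R_t,\qquad w_t(r)=|\{v:r\in A_t(v)\}|.
\]
After step $t$, we obtain $R_{t+1}$ by applying two rules in order.
\begin{enumerate}
\item[(R1)] Consider the new label $\lambda$ of each participant in turn. If $\kappa(\lambda)$ has more than $s$ unretired ranks, record an \emph{overflow} with label $\lambda$. Its \emph{group} consists of the $s+1$ smallest of these ranks. Then retire all of $\kappa(\lambda)$.
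\item[(R2)] Retire each remaining rank $r$ that lies in the kernels of more than $L$ agents in $C_{t+1}$, or satisfies $\sum_{t'\le t}w_{t'}(r)\ge nL$.
\end{enumerate}
Distinct overflows have disjoint groups. The rules ensure that, in every execution,
\begin{equation}
\label{eq:inv}
|A_t(v)|\le s,\qquad w_t(r)\le L,\qquad\sum_tw_t(r)\le(n+1)L.
\end{equation}
If $(a,b)$ interact in step $t$, then Lemma~\ref{lem:kernel} gives
\begin{equation}
\label{eq:union}
\kappa(C_{t+1}(v))\setminus R_t\subseteq A_t(a)\cup A_t(b)\qquad\text{for }v\in\{a,b\}.
\end{equation}

\begin{lemma}
\label{lem:retired}
Each overflow retires at most $2s$ new ranks, and (R2) retires at most $4s^3m$ ranks in total.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:inv} and \eqref{eq:union}. For the second, $\sum_rw_t(r)\le sn$ holds in each of the $nT$ steps. So at most $snT/L$ ranks meet the second condition of (R2).

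Next, count the occasions on which an unretired rank enters the kernel of an agent. There are at most $n$ initially, and at most $2s$ per step by \eqref{eq:union}, hence at most $3snT$ in total. A rank retired by the first condition accounts for more than $L$ of them. Altogether, (R2) retires at most $4snT/L=512s^{5/2}T\sqrt n\le4s^3m$ ranks.
\end{proof}

Step $t$, with participants $(a,b)$, \emph{serves} a set $G$ of ranks if there are distinct $r,r'\in G$ with $r\in A_t(a)$ and $r'\in A_t(b)$.

\begin{lemma}
\label{lem:served}
The group of every overflow is served by at least $s$ steps.
\end{lemma}
\begin{proof}
Maintain a partition of the group $G$, starting from $s+1$ singletons. In step $t$, merge all parts that meet $A_t(a)\cup A_t(b)$. Each set $A_t(v)\cap G$ lies within one part: this holds initially by Lemma~\ref{lem:kernel} and is preserved by \eqref{eq:union}. A step therefore reduces the number of parts by at most one, and only if it serves $G$. In the step of the overflow, $G\subseteq A_t(a)\cup A_t(b)$, so a single part remains.
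\end{proof}

\begin{lemma}
\label{lem:unlikely}
Fix disjoint sets $G_1,\dots,G_m$ of $s+1$ ranks each. The probability that at least $sm$ steps each serve one or more of them is at most $\bigl(e/(2^{12}s^2)\bigr)^{sm}$.
\end{lemma}
\begin{proof}
Given the past, $r\in A_t(a)$ and $r'\in A_t(b)$ hold together with probability at most $w_t(r)w_t(r')/(n(n-1))$. By \eqref{eq:inv}, the sum of this quantity over $t$ is always at most
\[
\frac{(n+1)L^2}{n(n-1)}\le\frac{2L^2}n.
\]
There are $ms(s+1)\le2ms^2$ ordered pairs of distinct ranks that lie in a common $G_i$. Apply Lemma~\ref{lem:tail} with $\mu=4ms^2L^2/n=m/(2^{12}s)$ and $k=sm$.
\end{proof}

The actual groups depend on the execution, as do the retired sets. The next proof describes a subfamily of the groups briefly, without describing the retired sets. This is where we use the memory bound.

\begin{lemma}
\label{lem:overflows}
The probability that $C_0,\dots,C_{nT}$ use only labels in $\Lambda$ and at least $s^2m$ overflows occur is at most $2^{-sm}$.
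\end{lemma}
\begin{proof}
Suppose that this event occurs, and consider the first $s^2m$ overflows. By Lemma~\ref{lem:served}, we can assign to each group $s$ steps that serve it. A step serves at most $s$ groups, because the groups are disjoint and $|A_t(a)|\le s$. Each group thus shares assigned steps with at most $s(s-1)\le s^2-1$ others. Greedily select $m$ groups whose assigned steps are pairwise disjoint. Call them $G_1,\dots,G_m$ in the order of their overflows, and call their labels $\lambda_1,\dots,\lambda_m$. At least $sm$ distinct steps serve these groups.

Let $G=\bigcup_iG_i$ and $U=\bigcup_i\kappa(\lambda_i)$, so $G\subseteq U$. All of $U$ has been retired once overflow number $s^2m$ is processed. Lemma~\ref{lem:retired} gives
\[
|U|\le2s\cdot s^2m+4s^3m=6s^3m.
\]
A rank in $G_i$ lies in $\kappa(\lambda_i)$. It lies in no $\kappa(\lambda_j)$ with $j<i$, since it would then have been retired earlier. Hence
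\[
G_i=\bigl(G\cap\kappa(\lambda_i)\bigr)\setminus\bigcup_{j<i}\kappa(\lambda_j).
\]
So the sequence $(G_1,\dots,G_m)$ is determined by $m$ labels from $\Lambda$ and a subset of size $(s+1)m$ of the set $U$ that these labels define. It therefore belongs to a fixed family of size at most
\[
2^{sm}\binom{6s^3m}{(s+1)m}\le2^{sm}(6es^2)^{(s+1)m}\le(204\,e\,s^2)^{sm},
\]
where we used $(6es^2)^{1/s}\le17$. By Lemma~\ref{lem:unlikely} and the union bound, the event has probability at most $(204e^2/2^{12})^{sm}<2^{-sm}$.
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $n\ge3$, let $s$ and $T$ be positive integers, and suppose that
\[
1000\,s^{5/2}\,T\sqrt n<K\le n.
\]
Run any $(K,n)$-roll-call protocol on the collision-free input, and fix a set $\Lambda$ of at most $2^s$ labels. The probability that $C_0,\dots,C_{nT}$ use only labels in $\Lambda$ and one of them contains an announcing label is at most $2^{-\sqrt n}$.
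\end{theorem}
\begin{proof}
The hypothesis implies $L\ge1$ and $s\le n$, and hence $m\le129\,T\sqrt{n/s}$. Suppose that fewer than $s^2m$ overflows occur. Then at most $6s^3m$ ranks are retired, by Lemma~\ref{lem:retired}. By \eqref{eq:inv}, every label in $C_0,\dots,C_{nT}$ has a kernel of size at most
\[
6s^3m+s\le7s^3m\le903\,s^{5/2}T\sqrt n<K.
\]
By Lemma~\ref{lem:announce}, none of these labels is announcing. The event of the theorem is thus contained in the event of Lemma~\ref{lem:overflows}, and $sm\ge\sqrt n$.
\end{proof}

\begin{corollary}
Consider $(n,n)$-roll-call protocols that announce w.h.p.\ on the collision-free input. If they use polynomially many states w.h.p., they need $\Omega(n^{3/2}/\log^{5/2}n)$ steps, and $O(n^{3/2}\log^7n)$ steps suffice. If they announce within $n\log^{O(1)}n$ steps w.h.p., they need $n^{1/5}/\log^{O(1)}n$ bits.
\end{corollary}
\begin{proof}
Take $K=n$ in Theorems~\ref{thm:upper} and~\ref{thm:lower}, with $s=O(\log n)$ for the first claim and $T=\log^{O(1)}n$ for the second.
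\end{proof}

\end{document}
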